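# The limits of overparametrization in certified robustness: Precise analysis of certified risk for random features regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** As a random features model widens, it fits polynomials of growing degree, and it can do so robustly. We ask how much of this gain can be certified. We consider ReLU features, Gaussian inputs in dimension $d$, Euclidean perturbations of constant radius, and labels that depend on a fixed number of directions. At every superlinear and subexponential width, the best risk certified by the standard semidefinite relaxation converges to the adversarial risk of the best *linear* predictor. Under a standard lattice assumption, the best risk certified by any polynomial-time method converges to that of the best *quadratic* predictor, at every polynomial width from $d^3$ on. This holds even when training and certification are designed together. Under the same assumption, fitting $n$ noisy labels forces certified intervals of length $\sqrt n/d^{1+o(1)}$ at every polynomial width, and this rate is attained.

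## 1. Introduction

One reason to use a wide network is that it can express more. For random features this benefit is well understood: about $d^j$ features suffice to fit the components of degree $j$ that the activation can generate [9]. Width is less clearly helpful when an adversary may perturb the inputs. Hassani and Javanmard [11] computed the adversarial risk of adversarially trained ReLU random features at width $N\asymp d$, and found that overparametrization can increase it.

Their analysis starts from a closed form for the worst perturbation. Its proof uses only the norms of the weights and the number of neurons near their kink, all of which can be checked from the model and the test point. In their regime, therefore, robustness comes with an efficiently verifiable proof. Nonlinear targets require much larger widths, where this argument no longer applies. This leads to our question:

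> *How much of the accuracy gained by overparametrization can be certified to be robust?*

Two lines of work bear on it.

- Particular convex relaxations are known to be tight or loose on particular networks [15, 17, 20]. This leaves room for a better certifier.
- Certification is hard for worst-case networks [12], and undetectable backdoors obstruct it for certain training procedures [10]. For ReLU features, this leaves room for a learner that chooses its weights so as to be easy to certify.

We optimize over the learner and the certifier together and find the exact limit. The gain stops at degree two.

Section 2 describes the results and Section 3 reviews earlier work. Section 4 gives the formal statements, Section 5 discusses them, and Section 6 outlines the proofs, which are completed in the appendices. There are three main ingredients: (i) a lower bound on the semidefinite relaxation that holds for every second layer; (ii) a certificate that is asymptotically exact for a suitable representation of any quadratic in the relevant directions; (iii) an undetectable arrangement of all the kinks along a hidden line, which acts on every second layer at once.

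## 2. Results and discussion: An informal overview

**Problem setting.** As in [11], let $x\sim\mathsf N(0,I_d)$ and consider the models

$$
f_\theta(u)=\sum_{\ell=1}^N\theta_\ell\,\sigma(w_\ell\cdot u),\qquad \sigma(t)=t_+-\frac1{\sqrt{2\pi}}.
$$

The rows $w_\ell$ of $W$ are independent and uniform on the unit sphere, and only $\theta$ is learned. The adversarial risk is

$$
\mathsf{AR}(f)=\mathbb E\max_{\|\delta\|\le\varepsilon}\big(y-f(x+\delta)\big)^2 .
$$

We let the label depend on $m$ directions, which after a rotation are the first $m$ coordinates. The data model of [11] is the case $m=1$, $y=x_1+\xi$.

A certificate at $x$ is an interval $I(x)$ guaranteed to contain $f_\theta(x+\delta)$ for all $\|\delta\|\le\varepsilon$. Define the *certified risk* and the *certified oscillation* by

$$
\mathsf{CR}=\mathbb E\max_{t\in I(x)}(y-t)^2,\qquad \mathsf{CO}=\mathbb E\,|I(x)|,
$$

where the model is held fixed. Then

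$$
\mathsf{AR}(f_\theta)\le\mathsf{CR},\qquad \mathsf{CO}\le2\sqrt{\mathsf{CR}}. \tag{1}
$$

Every $f_\theta$ has mean zero and a linear odd part. Accordingly, let $\mathcal P_j$ be the space of polynomials on $\mathbb R^m$ of degree at most $j$ with these two properties, and put

$$
R_j=\min_{p\in\mathcal P_j}\mathsf{AR}(p).
$$

These numbers do not depend on $d$.

**Results and discussion.** The best attainable risk depends on what kind of certificate is required.

| Certificate | Width | Best limiting risk |
|---|---|---|
| None | $N\gg d^j$ | at most $R_j$ |
| Any polynomial-time method, assuming lattice hardness | $d^3\le N\le d^{O(1)}$ | exactly $R_2$ |
| Semidefinite relaxation | $d\ll N\le e^{o(d)}$ | exactly $R_1$ |

The gaps can be nearly the whole variance of the label. Write $\mathrm{He}_j$ for the orthonormal Hermite polynomials and take $\varepsilon$ small.

- For $y=\mathrm{He}_2(x_1)$, we have $R_1=1$ and $R_2\le2\varepsilon^2+O(\varepsilon^3)$. The semidefinite relaxation certifies no improvement over the zero predictor, while another efficient method certifies a small risk.
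- For $y=\mathrm{He}_4(x_1)$, we have $R_2=1$ and $R_4\le4\varepsilon^2+O(\varepsilon^3)$. Accurate robust models are easy to construct, but no efficient method produces a model with a certified improvement over zero.

## 3. Related work

The semidefinite relaxation is due to Raghunathan, Steinhardt and Liang [15]. Conditions for its tightness appear in [20, 1], and bounds for randomly initialized networks in [15, 18]. Salman et al. [17] describe a barrier for layerwise relaxations. The question of which functions have certifiable representations has been studied for interval arithmetic [2, 14]. Exact verification is NP-hard [12] and remains hard under small parameter noise [19]. These results do not determine the best certified risk in a random features class.

The closest work is that of Goldwasser, Kim, Vaikuntanathan and Zamir [10]. They tamper with random features to plant undetectable backdoors, and observe that a sound certifier would detect the tampering. We use this principle. Their construction from continuous learning with errors (CLWE) [5] relies on a periodic activation, while their ReLU construction uses sparse PCA and a prescribed second layer. We move the periodicity from the activation to a test function on a line. This handles ReLU with an arbitrary second layer and gives exponents that we match from above. Rejection sampling on CLWE labels already appears in [5].

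Bogdanov, Rosen and Vafa [4] plant backdoors of a different kind, which give distant inputs nearly equal outputs. In [6], finding a robust predictor is itself hard. In our setting that task is easy and only certification is hard.

Bubeck and Sellke [7] show that fitting noise with polynomially bounded weights forces a Lipschitz constant of order $\sqrt{n/N}$ in our scaling, up to logarithms. Our bound for certificates does not decay with $N$. Finally, our upper bounds use the sampling construction of [16] and a weighted form of the fourth-moment certificate for Gaussian matrices in [3].

## 4. Main results

Write $x=(x_\parallel,x_\perp)\in\mathbb R^m\times\mathbb R^{d-m}$. All limits are as $d\to\infty$, and the following holds throughout.

**Assumption 1.** The integer $m$, the radius $\varepsilon>0$ and the law of $(x_\parallel,y)$ are fixed, with $\mathbb Ey^2<\infty$. The vector $x_\perp$ is independent of $(x_\parallel,y)$.

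We first record the benchmark without certificates.

**Proposition 4.1.** *If $N/d^j\to\infty$, an explicit choice of $\theta$ satisfies $\mathsf{AR}(f_\theta)\to R_j$ in probability.*

The semidefinite relaxation replaces the perturbation and the ReLU outputs by random variables $(\delta,h_1,\dots,h_N)$ on an auxiliary space, with expectation $\tilde{\mathbb E}$. Writing $\zeta_\ell=w_\ell\cdot(x+\delta)$, it imposes

$$
\tilde{\mathbb E}\|\delta\|^2\le\varepsilon^2,\qquad 
\tilde{\mathbb E}h_\ell\ge\max(0,\tilde{\mathbb E}\zeta_\ell),\qquad 
\tilde{\mathbb E}[h_\ell(h_\ell-\zeta_\ell)]=0. \tag{2}
$$

These are linear constraints on a positive semidefinite moment matrix. Let $I_{\rm sdp}(x)$ be the range of $\sum_\ell\theta_\ell(\tilde{\mathbb E}h_\ell-1/\sqrt{2\pi})$ under (2), and let $\mathsf{CR}_{\rm sdp}(\theta)$ be its certified risk.

**Theorem 4.2.** *If $N/d\to\infty$ and $\log N=o(d)$, then*

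$$
\inf_{\theta\in\mathbb R^N}\mathsf{CR}_{\rm sdp}(\theta)\to R_1\quad\text{in probability}.
$$

We now turn to general algorithms. In the remaining results, $N$ and the sample size $n$ are at most a fixed power of $d$.

**Definition 4.3 (Certified learner).** A certified learner is a randomized polynomial-time algorithm with two stages. The first reads $W$ and $n$ training samples and returns $\theta$. The second retains the memory of the first, reads $x$, and returns an interval $I(x)$. For all inputs and all coin tosses, $I(x)$ must contain $f_\theta(x+\delta)$ whenever $\|\delta\|\le\varepsilon$.

The expectations in $\mathsf{CR}$ and $\mathsf{CO}$ include the coins of the second stage. Algorithms are nonuniform, so a learner may depend on the data distribution. Real numbers are given to polynomially many bits and, as is customary for CLWE, we suppress rounding.

**Assumption 2 (Hardness of CLWE).** Let $s$ be a uniform unit vector in $\mathbb R^k$. A CLWE sample is a pair

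$$
a\sim\mathsf N(0,I_k),\qquad b=\sqrt k\,(a\cdot s)+k^{-C_0}Z\pmod 1,
$$

where $Z$ is an independent standard Gaussian. For every constant $C_0>0$, no algorithm running in time $k^{O(1)}$ distinguishes such samples, with non-negligible advantage, from samples in which $b$ is uniform and independent of $a$.

By [5], Assumption 2 holds unless the worst-case lattice problems GapSVP and SIVP can be approximated within some polynomial factor by polynomial-size quantum circuits. In the notation there, $\gamma=\sqrt{2\pi k}\ge2\sqrt k$ and $\beta=\sqrt{2\pi}\,k^{-C_0}$.

Our main result follows.

**Theorem 4.4.** *Fix $\eta\in(0,1)$ and an even integer $j\ge2$.*

*(a) If $N\ge d^3$, some certified learner has $\mathsf{CR}\to R_2$ in probability.*

*(b) Under Assumption 2, every certified learner satisfies*

$$
\mathbb P\big(\mathsf{AR}(f_\theta)\le R_j-\eta\ \text{ and }\ \mathsf{CR}\le d^{\,j-\eta}\big)\to0 .
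$$

*In particular, $\mathsf{CR}\ge R_2-o_{\mathbb P}(1)$.*

*(c) If $N\ge d^{j+3}$, some certified learner has $\mathsf{AR}(f_\theta)\to R_{j+2}$ in probability and $\mathbb P(\mathsf{CR}\le d^{\,j+\eta})\to1$.*

Thus a model that improves on the best quadratic has certified risk at least $d^{2-o(1)}$, and each further even degree costs another factor $d^2$. The same method determines the cost of fitting noise.

**Theorem 4.5.** *Let $y=f_*(x_\parallel)+\xi$, with $\xi\sim\mathsf N(0,\tau^2)$ independent of $x$, and let $n\to\infty$. Put $\mathsf{TE}=\frac1n\sum_i(y_i-f_\theta(x_i))^2$ and fix $\eta,\gamma>0$.*

*(a) Under Assumption 2, every certified learner satisfies*

$$
\mathbb P\big(\mathsf{TE}\le\tau^2-\gamma\ \text{ and }\ \mathsf{CO}\le\sqrt n/d^{1+\eta}\big)\to0 .
$$

*(b) If $N\ge d^3$ and $N/n\to\infty$, some certified learner has $\mathsf{TE}\to0$ in probability and $\mathbb P(\mathsf{CO}\le\sqrt n/d^{1-\eta})\to1$. Its true oscillation satisfies*

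$$
\mathbb E_x\max_{\|\delta\|\le\varepsilon}|f_\theta(x+\delta)-f_\theta(x)|=O_{\mathbb P}(\sqrt{n/N}).
$$

## 5. Discussion

### 5.1. Why degree two

Here is the intuition. A perturbation moves a typical preactivation by about $d^{-1/2}$. A fraction $d^{-1/2}$ of the neurons then cross their kink, each contributing about $|\theta_\ell|d^{-1/2}$ beyond the linear approximation. If these contributions add up, they total $\|\theta\|_1/d$. In the models of Proposition 4.1 they largely cancel, but an efficient certifier cannot verify this. A component of degree $j$ needs $\|\theta\|_1\approx d^{j/2}$, so degree two is the boundary.

At the boundary, logarithms decide the outcome. The semidefinite relaxation loses a factor $\log d$. Our certificate avoids that loss, and our learner makes $\|\theta\|_1=o(d)$ by favouring neurons that are unusually well aligned with the target.

### 5.2. The setting of Hassani and Javanmard

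When $N\asymp d$, the estimators analyzed in [11] have $\|\theta\|_2=O(1)$ and $\|\theta\|_\infty=O(\sqrt{\log d/d})$. Lemma 6.3(b), with $t=d^{-2/5}$, shows that the relaxation then certifies their closed form up to $o(1)$.

For their linear target, all the $R_j$ coincide, by convexity and the symmetry $(x,y)\mapsto(-x,-y)$. The cost of certification there comes from overfitting. Once $n\ge d^{2+\eta}$, Theorem 4.5 says that width can make a model that fits the noise robust, but cannot make it certifiable.

### 5.3. Scope

The upper bounds in Theorems 4.2 and 4.4 use the optimal polynomial and the relevant subspace. We do not study how many samples are needed to estimate them. The lower bounds hold despite this knowledge, and are averages over the test point. They use both the kink of ReLU and the requirement that certificates be valid for every $W$. They do not cover trained first layers or randomized smoothing, which change the predictor. We have not optimized the width $d^3$.

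## 6. Architecture of the proof

**Notation.** Constants $c,C$ may depend on all fixed parameters. Multi-indices $\alpha$ are supported on the first $m$ coordinates. We write $\|A\|_q$ for the Gaussian $L^q$ norm of a function, and

$$
\|h\|_{\rm adv}^2=\mathbb E\sup_{\|\delta\|\le\varepsilon}|h(x+\delta)|^2 .
$$

Then $|\sqrt{\mathsf{AR}(f)}-\sqrt{\mathsf{AR}(g)}|\le\|f-g\|_{\rm adv}$. We take $\sigma'(0)=0$, and "w.h.p." means with probability tending to one.

### 6.1. From Hermite coefficients to adversarial risk

Expand $\sigma=\sum_{j\ge1}\mu_j\mathrm{He}_j$. The coefficient $\mu_j$ is nonzero exactly when $j=1$ or $j$ is even. For a unit vector $w$,

$$
\mathbb E[\sigma(w\cdot x)\mathrm{He}_\alpha(x)]=\mu_\alpha w^\alpha,\qquad \mu_\alpha=\mu_{|\alpha|}\sqrt{|\alpha|!/\alpha!}. \tag{3}
$$

Both lower bounds on the risk reduce to the following statement.

**Lemma 6.1.** *Given $j\ge1$ and $\eta>0$, there are $D$ and $\eta'>0$, independent of $d,N,W,\theta$, with the following property. If $|\sum_\ell\theta_\ell w_\ell^\alpha|\le\eta'$ for all $\alpha$ of even degree in $(j,D]$, then $\mathsf{AR}(f_\theta)>R_j-\eta$.*

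### 6.2. Robust approximation by sampling

By drawing independent radii, a learner can write $w_\ell=G_\ell/\|G_\ell\|$ with independent $G_\ell\sim\mathsf N(0,I_d)$. For a function $A$ with all Gaussian moments finite, set

$$
\theta_\ell=\frac{\|G_\ell\|A(G_\ell)}N,\qquad F_A(u)=\mathbb E[A(G)(G\cdot u)_+],\qquad f_A=F_A-\mathbb EF_A(x). \tag{4}
$$

**Lemma 6.2.** *We have $\mathbb Ef_\theta=f_A$ and, for $u\neq0$ and $q\ge2$,*

$$
\big(\mathbb E\|f_\theta-f_A\|_{\rm adv}^2\big)^{1/2}\le C\|A\|_4\sqrt{d/N},
$$

$$
\big(\mathbb E\|\nabla f_\theta(u)-\nabla f_A(u)\|^q\big)^{1/q}\le C_q\|A\|_{2q}\sqrt{d/N}.
$$

### 6.3. Two-sided bounds for the semidefinite relaxation

The next lemma is deterministic in $W$ and $\theta$.

**Lemma 6.3.** *(a) If $\omega=\max_{\ell\le N,\,i\le m}|w_{\ell i}|<1/2$, then*

$$
\mathbb E|I_{\rm sdp}(x)|\ge c\log\frac1{2\omega}\sum_\ell|\theta_\ell|\sum_{i\le m}w_{\ell i}^2 .
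$$

*(b) For each $t>0$, every point of $I_{\rm sdp}(x)$ is within $\varepsilon\|\nabla f_\theta(x)\|+E(x)$ of $f_\theta(x)$, where*

$$
\|E\|_2\le t^{3/2}\|\theta\|_1+\frac{\varepsilon^2}{4t}\|\theta\|_\infty\|W\|_{\rm op}^2 .
$$

### 6.4. A certificate that reaches degree two

Our certifier searches a grid in the first $m$ coordinates and uses a spectral bound in the others. Let $\theta$ be as in (4), and let $H_\ell$ consist of the last $d-m$ coordinates of $G_\ell$. Define

$$
\phi(z)=\min(1,|z|^{-3}),\qquad Q_\ell=\big(1,\operatorname{vec}(H_\ell H_\ell^{\mathsf T}-I)\big),
$$

$$
M(u)=\frac1N\sum_\ell|A(G_\ell)|\,\phi(G_\ell\cdot u)\,Q_\ell Q_\ell^{\mathsf T}.
$$

Let $\Gamma$ be a $1/N$-net of the $\varepsilon$-ball in $\mathbb R^m\times\{0\}$, contained in that ball and of size $O(N^m)$. Put

$$
\Delta(x)=\max_{u\in x+\Gamma}\Big\{\varepsilon\|\nabla_\perp f_\theta(u)\|+(1+4\varepsilon^4)\|M(u)\|_{\rm op}\Big\}+\frac{\|\theta\|_1}N,
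$$

$$
I(x)=\Big[\min_{x+\Gamma}f_\theta-\Delta(x),\ \max_{x+\Gamma}f_\theta+\Delta(x)\Big]. \tag{5}
$$

**Proposition 6.4.** *The interval (5) is always a valid certificate and is computable in polynomial time. Suppose $d^3\le N\le d^{O(1)}$ and $\|A\|_q\le d^{o(1)}S$ for every fixed $q$. Then*

$$
(\mathbb E\Delta^2)^{1/2}\le\varepsilon\|\nabla_\perp f_A\|_{\rm adv}+d^{o(1)}S\sqrt{d/N}+d^{o(1)}S/\sqrt d, \tag{6}
$$

*where the expectation is over $x$ and the features. If $A$ depends only on the first $m$ coordinates, the last term can be replaced by $C\|A\|_1/\sqrt d$.*

### 6.5. Arranging the kinks along a hidden line

A *probe* is a function $\chi:\mathbb S^{d-1}\to[-1,1]$ computed by a polynomial-size circuit. The circuit may depend on the training data, but not on $W$.

**Proposition 6.5.** *Under Assumption 2, for every certified learner, every probe and every $\eta>0$, w.h.p.*

$$
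\Big|\sum_\ell\theta_\ell\,\chi(w_\ell)\Big|\le d^{1+\eta}\,\mathsf{CO}.
$$

The difficulty is that the learner chooses $\theta$ after seeing $W$, so a planted vulnerability must work for all $\theta$. Along a line, the second derivative of $f_\theta$ is a sum of point masses at the kinks. We place each kink on a prescribed plateau of an oscillating test function. Integration against that function then returns a known linear form in $\theta$, exactly. CLWE lets us do this along a secret line while $W$ remains indistinguishable from random.

## References

1. G. Azuma, S. Kim and M. Yamashita. Tight semidefinite relaxations for verifying robustness of neural networks. arXiv:2504.09934.
2. M. Baader, M. Mirman and M. Vechev. Universal approximation with certified networks. ICLR, 2020.
3. B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.
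4. A. Bogdanov, A. Rosen and N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532.
5. J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021.
6. S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. ICML, 2019.
7. S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.
8. R. Y. Chen, A. Gittens and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference*, 2012.
9. B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
10. S. Goldwasser, M. P. Kim, V. Vaikuntanathan and O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.
11. H. Hassani and A. Javanmard. The curse of overparametrization in adversarial training: Precise analysis of robust generalization for random features regression. *Ann. Statist.*, 2024. arXiv:2201.05149.
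12. G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. CAV, 2017.
13. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
14. M. Mirman, M. Baader and M. Vechev. The fundamental limits of neural networks for interval certified robustness. *TMLR*, 2022.
15. A. Raghunathan, J. Steinhardt and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS, 2018.
16. A. Rahimi and B. Recht. Uniform approximation of functions with random bases. Allerton, 2008.
17. H. Salman, G. Yang, H. Zhang, C.-J. Hsieh and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS, 2019.
18. R. Soletskyi and D. Dalrymple. Training safe neural networks with global SDP bounds. arXiv:2409.09687.
19. M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375.
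20. R. Y. Zhang. On the tightness of semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS, 2020.

## Appendix A. Proofs of step 1: From Hermite coefficients to adversarial risk

**Proof of Lemma 6.1.** Suppose the lemma fails. By (3), there is a sequence of networks $f_r$, in arbitrary dimensions, with $\mathsf{AR}(f_r)\le R_j-\eta$ and $\mathbb E[f_r\mathrm{He}_\alpha]\to0$ whenever $|\alpha|>j$.

Put $\bar f_r(u)=\mathbb Ef_r(u,x_\perp)$ for $u\in\mathbb R^m$. Restricting the adversary to the first $m$ coordinates and applying Jensen's inequality gives $\mathsf{AR}(\bar f_r)\le R_j-\eta$. Hence $\bar f_r$ is bounded in Gaussian $L^2(\mathbb R^m)$, and a subsequence converges weakly to some $p$. The Hermite coefficients of $p$ vanish in degree zero, in odd degrees above one, and in degrees above $j$. Thus $p\in\mathcal P_j$.

By Mazur's lemma, some convex combinations $g_r$ of the $\bar f_r$ converge to $p$ almost everywhere. By convexity, $\mathsf{AR}(g_r)\le R_j-\eta$. The points of convergence are dense and $p$ is continuous, so for every $(x,y)$,

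$$
\max_{\|\delta\|\le\varepsilon}|y-p(x+\delta)|\le\liminf_r\max_{\|\delta\|\le\varepsilon}|y-g_r(x+\delta)|.
$$

Fatou's lemma gives $\mathsf{AR}(p)\le R_j-\eta$, a contradiction. ∎

## Appendix B. Proofs of step 2: Robust approximation by sampling

**Proof of Lemma 6.2.** By homogeneity, $\mathbb Ef_\theta$ and $F_A$ differ by a constant. Every neuron has Gaussian mean zero, so $\mathbb Ef_\theta=f_A$.

By symmetrization, it suffices to bound $\|\sum_\ell\rho_\ell\theta_\ell\sigma(w_\ell\cdot\,)\|_{\rm adv}$ for independent uniform signs $\rho_\ell$. Condition on the features. The value of this sum at $x$ has second moment at most $\|\theta\|_2^2$.

For its increments we use the contraction inequality [13, Theorem 4.12]. It states that, for $1$-Lipschitz functions $\varphi_\ell$ vanishing at zero and any bounded set of vectors $t$,

$$
\mathbb E\sup_t\Big|\sum_\ell\rho_\ell\varphi_\ell(t_\ell)\Big|^2\le4\,\mathbb E\sup_t\Big|\sum_\ell\rho_\ell t_\ell\Big|^2 .
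$$

Taking $t_\ell=\theta_\ell\,w_\ell\cdot\delta$, the largest increment over the ball has second moment at most $4\varepsilon^2\|\theta\|_2^2$. Since $\mathbb E\|\theta\|_2^2\le C\|A\|_4^2\,d/N$, the first bound follows.

The gradient $\nabla f_\theta(u)$ is the average of the independent vectors $A(G_\ell)\mathbf 1\{G_\ell\cdot u>0\}G_\ell$. They have mean $\nabla f_A(u)$ and $L^q$ norm at most $C_q\sqrt d\,\|A\|_{2q}$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives the second bound. ∎

**Proof of Proposition 4.1.** Write a minimizer in $\mathcal P_j$ as $p(u)=\sum_\alpha c_\alpha(u^\alpha-\mathbb Ex^\alpha)$, where each degree $|\alpha|\in[1,j]$ is one or even. Take

$$
A=\sum_\alpha c_\alpha\mu_\alpha^{-1}d^{(|\alpha|-1)/2}\,\mathrm{He}_\alpha .
$$

By (3),

$$
F_A(u)=\sum_\alpha c_\alpha u^\alpha\big(\sqrt d/\|u\|\big)^{|\alpha|-1}.
$$

On the event $\|x\|\ge\sqrt d/2$, the ratio $\sqrt d/\|x+\delta\|$ is bounded and tends to one in probability, uniformly over the ball. Differentiating in $u_\perp$ adds a factor $O(d^{-1/2})$. The complementary event has probability at most $e^{-cd}$ and contributes nothing, because $F_A$ is $d^{O(1)}$-Lipschitz and $F_A(0)=0$. Therefore

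$$
\|f_A-p\|_{\rm adv}\to0,\qquad\|\nabla_\perp f_A\|_{\rm adv}\to0. \tag{7}
$$

Finally $\|A\|_q\le C_qd^{(j-1)/2}$, so the sampling error in Lemma 6.2 is $O(\sqrt{d^j/N})$. ∎

## Appendix C. Proofs of step 3: The semidefinite relaxation

**Proof of Lemma 6.3.** Put $z_\ell=w_\ell\cdot x$ and $a_\ell=2h_\ell-\zeta_\ell$. The constraints on neuron $\ell$ in (2) become

$$
\tilde{\mathbb E}a_\ell^2=\tilde{\mathbb E}\zeta_\ell^2,\qquad\tilde{\mathbb E}a_\ell\ge|\tilde{\mathbb E}\zeta_\ell|.
$$

(a) Fix $i\le m$. Let $\delta=\pm\varepsilon e_i$ with equal probabilities, and put $v_\ell=\varepsilon^2w_{\ell i}^2$. For each neuron separately, both $a_\ell=\operatorname{sign}(z_\ell)\zeta_\ell$ and the constant $a_\ell=\sqrt{z_\ell^2+v_\ell}$ are feasible. Choose between them according to the sign of $\theta_\ell$, and then make the opposite choices. Comparing the two values gives

$$
|I_{\rm sdp}(x)|\ge\frac12\sum_\ell|\theta_\ell|\Big(\sqrt{z_\ell^2+v_\ell}-|z_\ell|\Big).
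$$

For $\varepsilon\omega\le|z_\ell|\le\varepsilon/2$, the bracket is at least $v_\ell/(3|z_\ell|)$. As $z_\ell$ is standard Gaussian, the bracket has mean at least $cv_\ell\log(1/(2\omega))$. Averaging over $i$ proves (a).

(b) For any feasible point, put $\bar\delta=\tilde{\mathbb E}\delta$, $q_\ell=\tilde{\mathbb E}(w_\ell\cdot\delta)^2$ and

$$
r_\ell=\tilde{\mathbb E}h_\ell-(z_\ell)_+-\mathbf 1\{z_\ell>0\}\,w_\ell\cdot\bar\delta .
$$

The linear constraints give $r_\ell\ge0$. Also,

$$
\tilde{\mathbb E}a_\ell\le(\tilde{\mathbb E}\zeta_\ell^2)^{1/2}\le|z_\ell|+\min\Big\{\sqrt{q_\ell},\ \operatorname{sign}(z_\ell)\,w_\ell\cdot\bar\delta+\frac{q_\ell}{2|z_\ell|}\Big\}.
$$

It follows that

$$
r_\ell\le\min\Big\{\sqrt{q_\ell},\frac{q_\ell}{4|z_\ell|}\Big\}\le t\,\mathbf 1\{|z_\ell|\le t\}+\frac{q_\ell}{4t}.
$$

The objective equals $f_\theta(x)+\nabla f_\theta(x)\cdot\bar\delta+\sum_\ell\theta_\ell r_\ell$. Now use $\|\bar\delta\|\le\varepsilon$, $\sum_\ell q_\ell\le\varepsilon^2\|W\|_{\rm op}^2$, $\mathbb P(|z_\ell|\le t)\le t$ and Minkowski's inequality. ∎

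**Proof of Theorem 4.2.** Since $\log N=o(d)$, we have $\omega\to0$ in probability. Suppose $\mathsf{CR}_{\rm sdp}(\theta)\le R_1$. By (1) and Lemma 6.3(a), for every $|\alpha|\ge2$,

$$
\Big|\sum_\ell\theta_\ell w_\ell^\alpha\Big|\le\sum_\ell|\theta_\ell|\sum_{i\le m}w_{\ell i}^2\le\frac C{\log(1/(2\omega))}.
$$

This bound is uniform in $\theta$. Lemma 6.1 and (1) give $\inf_\theta\mathsf{CR}_{\rm sdp}\ge R_1-o_{\mathbb P}(1)$.

For the upper bound we may assume $N\le d^2$, by giving further neurons zero weight. Let $\beta\cdot u$ attain $R_1$ and take $A(G)=2\beta\cdot G$, so that $f_A(u)=\beta\cdot u$. By Lemma 6.2, $f_\theta-f_A$ and $\nabla f_\theta-\beta$ tend to zero in Gaussian $L^2$, in probability. W.h.p.,

$$
\|\theta\|_\infty\le\sqrt d\,\log d/N,\qquad\|W\|_{\rm op}^2\le CN/d .
$$

Lemma 6.3(b) with $t=d^{-2/5}$ gives $\|E\|_2\le Cd^{-1/10}\log d$. Hence

$$
\mathsf{CR}_{\rm sdp}(\theta)\le\mathbb E\big(|y-\beta\cdot x|+\varepsilon\|\beta\|\big)^2+o_{\mathbb P}(1)=R_1+o_{\mathbb P}(1).\qquad\blacksquare
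$$

## Appendix D. Proofs of step 4: A certificate that reaches degree two

### D.1. Proof of Proposition 6.4

*Validity.* Given $\|\delta\|\le\varepsilon$, choose $u\in x+\Gamma$ within $1/N$ of $x+\delta_\parallel$. Then

$$
|f_\theta(x+\delta)-f_\theta(u+\delta_\perp)|\le\|\theta\|_1/N.
$$

For all real $z$ and $s$,

$$
0\le(z+s)_+-z_+-s\,\mathbf 1\{z>0\}\le(|s|-|z|)_+\le\phi(z)(1+s^4).
$$

Apply this with $z=G_\ell\cdot u$ and $s=H_\ell\cdot\delta_\perp$. Since $s^2=\langle H_\ell H_\ell^{\mathsf T}-I,\delta_\perp\delta_\perp^{\mathsf T}\rangle+\|\delta_\perp\|^2$,

$$
1+s^4\le(1+2\varepsilon^4)\langle Q_\ell,(1,0)\rangle^2+2\big\langle Q_\ell,(0,\operatorname{vec}\delta_\perp\delta_\perp^{\mathsf T})\big\rangle^2 .
$$

Summing over the neurons yields

$$
|f_\theta(u+\delta_\perp)-f_\theta(u)|\le\varepsilon\|\nabla_\perp f_\theta(u)\|+(1+4\varepsilon^4)\|M(u)\|_{\rm op}.
$$

Thus (5) is valid. It requires polynomially many eigenvalue computations, each of polynomial size.

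*Fluctuations.* Fix $x$. Apply Lemma 6.2, bounding a maximum over $\Gamma$ by an $\ell^q$ norm with $q$ arbitrarily large. This shows that $\max_u\|\nabla f_\theta(u)-\nabla f_A(u)\|$ has $L^2$ norm at most $d^{o(1)}S\sqrt{d/N}$. The term $\|\theta\|_1/N$ obeys the same bound.

For independent positive semidefinite matrices $Y_\ell$ of size $D$, the matrix Rosenthal inequality [8, Theorem A.1] gives

$$
\Big(\mathbb E\Big\|\sum_\ell Y_\ell\Big\|_{\rm op}^2\Big)^{1/2}\le2\Big\|\sum_\ell\mathbb EY_\ell\Big\|_{\rm op}+C\log(2D)\big(\mathbb E\max_\ell\|Y_\ell\|_{\rm op}^2\big)^{1/2}.
$$

Apply it to the block diagonal matrix with blocks $M(u)$, $u\in x+\Gamma$. Each summand has norm at most $|A(G_\ell)|\|Q_\ell\|^2/N$. The last term is therefore at most $d^{o(1)}Sd^2/N$. This is at most $d^{o(1)}S\sqrt{d/N}$ because $N\ge d^3$.

*The mean.* It remains to bound, for unit vectors $B$,

$$
B^{\mathsf T}\mathbb EM(u)B=\mathbb E\big[|A(G)|\,\phi(G\cdot u)\langle Q,B\rangle^2\big]. \tag{8}
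$$

The polynomial $\langle Q,B\rangle$ has degree two and bounded $L^2$ norm, so all its moments are bounded. Also $\phi\le1$ and $\mathbb E\phi(G\cdot u)\le C/\|x_\perp\|$. By Hölder's inequality, (8) is at most $C_q\|A\|_{2q}\|x_\perp\|^{-1+1/q}$. Since $\mathbb E\|x_\perp\|^{-2}\le C/d$, this proves (6).

Now suppose $A$ depends only on $G_\parallel$. Put $Z=H\cdot x_\perp/\|x_\perp\|$, so that $G\cdot u=G_\parallel\cdot u_\parallel+\|x_\perp\|Z$. Expanding in an orthonormal basis that contains $x_\perp/\|x_\perp\|$ shows that

$$
\mathbb E[\langle Q,B\rangle^2\mid G_\parallel,Z]\le C(1+Z^4).
$$

The Gaussian density times $1+z^4$ is bounded, and $\phi$ is integrable. Integrating first over $Z$ bounds (8) by $C\|A\|_1/\|x_\perp\|$, which proves the last assertion. ∎

### D.2. Proof of Theorem 4.4(a) and (c)

The grid lies inside the perturbation ball, so

$$
\sqrt{\mathsf{CR}}\le\sqrt{\mathsf{AR}(f_\theta)}+(\mathbb E_x\Delta^2)^{1/2}. \tag{9}
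$$

For (a), rotate $\mathbb R^m$ so that a minimizer in $\mathcal P_2$ is $p(u)=\beta\cdot u+\sum_{i\le m}\lambda_i(u_i^2-1)$. Put $L=(\log d)^{1/4}$ and, for $g\in\mathbb R^d$,

$$
A(g)=2\beta\cdot g+\frac{2\sqrt{2\pi d}}{L^2}\sum_{i\le m}\lambda_i\Big(e^{-L^2/2}\cosh(Lg_i)-1\Big).
$$

Then $\|A\|_q\le d^{1/2+o(1)}$ for every fixed $q$, while $\|A\|_1\le C+C\sqrt d/L^2=o(\sqrt d)$.

Let $\Psi(s)=\frac12\mathbb E|Z+s|$ for a standard Gaussian $Z$, and write $r=\|u\|$. The Gaussian shift formula gives

$$
F_A(u)=\beta\cdot u+\frac{2\sqrt{2\pi d}}{L^2}\sum_{i\le m}\lambda_i\,r\big[\Psi(Lu_i/r)-\Psi(0)\big].
$$

The function $\Psi$ is even and $\Psi''$ is the Gaussian density. So the $i$th term, including its prefactor, is

$$
\lambda_i\sqrt d\,u_i^2/r+O(\sqrt d\,L^2u_i^4/r^3),
$$

and its derivative in $r$ is $O(\sqrt d\,u_i^2/r^2)$. The argument for (7) applies again. Lemma 6.2 now gives $\mathsf{AR}(f_\theta)\to R_2$. The last assertion of Proposition 6.4, with $S=\sqrt d$, gives $\mathbb E\Delta^2\to0$. Together with (1) and (9), this proves (a).

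For (c), take $A$ from the proof of Proposition 4.1 for degree $j+2$, with $S=d^{(j+1)/2}$. Then $\mathsf{AR}(f_\theta)\to R_{j+2}$, and (6) and (7) give $\mathbb E\Delta^2\le d^{j+o(1)}$. Conclude by (9) and Markov's inequality. ∎

### D.3. Proof of Theorem 4.5(b)

Write $\hat u=u/\|u\|$. W.h.p. the training data satisfy

$$
\sum_iy_i^2\le Cn,\qquad\max_i\big|\|x_i\|/\sqrt d-1\big|=o(1),\qquad\max_{i\ne i'}|\hat x_i\cdot\hat x_{i'}|\le\frac{\log d}{\sqrt d}.
$$

Condition on such data. Choose a fixed even $D$ with $nd^{-D/4}\le1/N$, and set

$$
A(g)=\frac1{\mu_D\sqrt d}\sum_iy_i\,\mathrm{He}_D(g\cdot\hat x_i),\qquad\text{so that}\qquad F_A(u)=\frac{\|u\|}{\sqrt d}\sum_iy_i(\hat x_i\cdot\hat u)^D .
$$

At a fresh point, $\sup_{\|u-x\|\le\varepsilon}|\hat x_i\cdot\hat u|$ has all $L^q$ norms $O(d^{-1/2})$. Hence

$$
\|F_A\|_{\rm adv}+\|\nabla F_A\|_{\rm adv}\le Cnd^{-D/2}\le C/N.
$$

In particular, the centering constant in (4) is $O(1/N)$. At the training points, $f_A(x_i)=(1+o(1))y_i+o(1)$, uniformly in $i$.

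Next,

$$
\|A\|_2^2=\frac1{\mu_D^2d}\sum_{i,i'}y_iy_{i'}(\hat x_i\cdot\hat x_{i'})^D\le Cn/d .
$$

By hypercontractivity, $\|A\|_q\le C_q\sqrt{n/d}$. Each $f_\theta(x_i)$ therefore has variance $O(n/N)$, and so $\mathsf{TE}\to0$. Lemma 6.2 gives $\|f_\theta\|_{\rm adv}=O_{\mathbb P}(\sqrt{n/N})$, which bounds the true oscillation. Finally, $\mathsf{CO}\le2\|f_\theta\|_{\rm adv}+2\mathbb E_x\Delta$. By (6) with $S=\sqrt{n/d}$, its expectation is at most $d^{o(1)}\sqrt n/d$. ∎

## Appendix E. Proofs of step 5: Arranging the kinks along a hidden line

### E.1. Proof of Proposition 6.5

We may assume $\eta<1$. Put $k=\lceil d^{\eta/9}\rceil$.

Along with the test point $x$, draw an independent uniform unit vector $e$. Given $W$ and the data, draw independent signs $\rho_\ell$ with means $\chi(w_\ell)/2$. The learner sees neither $e$ nor these signs. Define

$$
\lambda_\ell=\rho_\ell\,\mathbf 1\Big\{|w_\ell\cdot e|\ge\frac1{\sqrt d},\ |w_\ell\cdot x|\le\frac\varepsilon{8\sqrt d}\Big\},\qquad T=\sum_\ell\theta_\ell\,|w_\ell\cdot e|\,\lambda_\ell . \tag{10}
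$$

Fix two smooth functions:

- a window $\kappa$, equal to one on $[-\varepsilon/4,\varepsilon/4]$ and supported in $[-\varepsilon/2,\varepsilon/2]$;
- a $1$-periodic function $\psi$, equal to $\lambda$ within distance $1/10$ of $\lambda/3+\mathbb Z$, for each $\lambda\in\{-1,0,1\}$.

Set

$$
\nu(r)=\kappa(r)\psi(k^4r),\qquad K=\int|\nu''|\le Ck^8,\qquad\mathcal B=\{|T|>K|I(x)|\}.
$$

**Lemma E.1.** *For every constant $B>0$, we have $\mathbb P(\mathcal B)<d^{-B}$ for all large $d$.*

We first deduce the proposition. Let $\mathbb E'$ and $\mathbb P'$ denote conditioning on $W$, the data and the first stage of the learner. The number

$$
\pi_d=\mathbb E'\big[|w_\ell\cdot e|\,|\lambda_\ell|\big]\asymp1/d
$$

is deterministic and does not depend on $\ell$. Hence

$$
\mathbb E'|T|\ge|\mathbb E'T|=\frac{\pi_d}2\Big|\sum_\ell\theta_\ell\chi(w_\ell)\Big|. \tag{11}
$$

Each value of $\rho_\ell$ has probability at least $1/4$. Averaging over this one sign first gives $\mathbb E'|T|\ge\pi_d|\theta_\ell|/2$ for every $\ell$. Consequently, we always have $|T|\le N\|\theta\|_\infty\le(2N/\pi_d)\,\mathbb E'|T|$. Splitting according to $\mathcal B$,

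$$
\mathbb E'|T|\le K\,\mathsf{CO}+\frac{2N}{\pi_d}\,\mathbb P'(\mathcal B)\,\mathbb E'|T|.
$$

By Lemma E.1 and Markov's inequality, $(2N/\pi_d)\mathbb P'(\mathcal B)\le1/2$ w.h.p. Then (11) gives

$$
\Big|\sum_\ell\theta_\ell\chi(w_\ell)\Big|\le Ck^8d\,\mathsf{CO}\le d^{1+\eta}\,\mathsf{CO}.\qquad\blacksquare
$$

### E.2. Proof of Lemma E.1

Suppose $\mathbb P(\mathcal B)\ge d^{-B}$ for infinitely many $d$. For each such $d$, fix a training set for which the conditional probability is at least as large. We build a distinguisher for CLWE in dimension $k$, with $d$, this training set and its probe hard-wired.

Put $g_0=d^{-B}/(4Nk)$. Choose the constant $C_0$ in Assumption 2 so that $\lceil k^5/g_0^2\rceil k^{-2C_0}\le1/k$.

*The distinguisher.* Draw $x\sim\mathsf N(0,I_d)$ and a Haar orthogonal matrix $O$. Let $e$ be column $k+1$ of $O$. Generate each row of $W$ by repeating the following trial until it accepts, aborting if $k$ trials fail.

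1. Draw $g\sim\mathsf N(0,1)$ and $g'\sim\mathsf N(0,I_{d-k-1})$. Abort if $|g|<g_0$.
2. Take $J=\lceil k^5/g^2\rceil$ fresh input samples $(a_i,b_i)$. Put $a=J^{-1/2}\sum_ia_i$ and $b=\sum_ib_i \bmod 1$.
3. Put $G=O(a,g,g')$ and $w=G/\|G\|$. Draw a sign with mean $\chi(w)/2$, compute $\lambda$ as in (10), and put $t=-(w\cdot x)/(w\cdot e)$.
4. Accept $(w,\lambda)$ if $k^4t-\operatorname{sign}(g)\,b$ is within $1/20$ of $\lambda/3+\mathbb Z$.

Run the learner on $W$ and then on $x$. Output $1$ if there was no abort and $|T|>K|I(x)|$. The running time is $d^{O(1)}=k^{O(1)}$.

*Uniform samples.* Consider first the procedure without its two abort rules. In each trial, $G$ is standard Gaussian and independent of $(O,x)$. The label $b$ is uniform and independent of $(G,O,x)$ and the sign. Acceptance thus has probability $1/10$, independently of those variables. The accepted rows and signs, together with $x$ and $e$, therefore have exactly the law used to define $\mathcal B$.

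The probability of an abort is at most $Nkg_0+N(9/10)^k\le d^{-B}/2$. So the distinguisher outputs $1$ with probability at least $d^{-B}/2$.

*CLWE samples.* Let $s$ be the secret and put $v=O(s,0,0)$. In each trial,

$$
b\equiv\sqrt{Jk}\,(a\cdot s)+\xi\pmod1,
$$

where, given $g$, the noise $\xi$ is centered Gaussian with variance at most $1/k$. Outside an event of probability $CNke^{-ck}$, all trials satisfy

$$
|g|\le\sqrt k,\qquad|a\cdot s|\le\sqrt k,\qquad\|G\|\ge\sqrt d/2,\qquad|\xi|\le1/40 .
$$

Assume these bounds hold and there is no abort.

Consider the line $r\mapsto x+v/k+re$. The neuron $w$ has its kink on this line at

$$
t'=t-\frac{a\cdot s}{kg}.
$$

The choice of $J$ gives $0\le\sqrt{Jk}-k^3/|g|\le|g|/(2k^2)$. So $k^4t'$ differs modulo one from $k^4t-\operatorname{sign}(g)b$ by at most $1/(2k)+1/40\le1/20$. Every accepted neuron therefore has $\psi(k^4t')=\lambda$.

If $\lambda\ne0$, then (10) gives $|t|\le\varepsilon/8$ and $|g|\ge1/2$. Hence $|t'-t|\le2/\sqrt k$, and $\kappa(t')=1$ for large $d$. In all cases, $\nu(t')=\lambda$.

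The second derivative of $r\mapsto\sigma(w\cdot(x+v/k+re))$ is a point mass of size $|w\cdot e|$ at $t'$. Integrating by parts twice, we obtain, simultaneously for every $\theta\in\mathbb R^N$,

$$
\int f_\theta(x+v/k+re)\,\nu''(r)\,dr=\sum_\ell\theta_\ell\,|w_\ell\cdot e|\,\lambda_\ell=T .
$$

On the support of $\nu$ we have $\|v/k+re\|\le\varepsilon$. By Definition 4.3, all values of $f_\theta$ in this integral lie in $I(x)$. Since $\int\nu''=0$, it follows that $|T|\le K|I(x)|$.

The distinguisher thus outputs $1$ with probability at most $CNke^{-ck}$. Its advantage is inverse polynomial in $k$ for infinitely many $k$, contradicting Assumption 2. ∎

### E.3. Proof of Theorem 4.4(b)

W.h.p., $|w_{\ell i}|\le\log d/\sqrt d$ for all $\ell$ and all $i\le m$. For a fixed $\alpha$, take the probe $(\sqrt d/\log d)^{|\alpha|}w^\alpha$, clipped to $[-1,1]$. W.h.p. the clipping affects no row of $W$.

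Suppose $\mathsf{CR}\le d^{j-\eta}$. By (1) and Proposition 6.5, applied with $\eta/4$, w.h.p.

$$
\Big|\sum_\ell\theta_\ell w_\ell^\alpha\Big|\le2\Big(\frac{\log d}{\sqrt d}\Big)^{|\alpha|}d^{1+\eta/4}\,d^{(j-\eta)/2}.
$$

This tends to zero when $|\alpha|\ge j+2$, which covers every even degree above $j$. Lemma 6.1 involves only finitely many $\alpha$, and gives $\mathsf{AR}(f_\theta)>R_j-\eta$. The final assertion follows from the case $j=2$ and (1). ∎

### E.4. Proof of Theorem 4.5(a)

We may assume $\gamma\le\tau^2$. By the law of large numbers, both $\frac1n\sum_i\xi_iy_i$ and $\frac1n\sum_i\xi_i^2$ tend to $\tau^2$. If $\mathsf{TE}\le\tau^2-\gamma$, the Cauchy–Schwarz inequality gives

$$
\frac1n\sum_i\xi_if_\theta(x_i)\ge\tau^2-\tau\sqrt{\tau^2-\gamma}-o_{\mathbb P}(1)\ge\frac\gamma2-o_{\mathbb P}(1).
$$

Take the probe

$$
\chi(w)=\frac1{\sqrt n\,\log^2d}\sum_i\xi_i\,\sigma(w\cdot x_i),
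$$

clipped to $[-1,1]$. W.h.p., $|\sigma(w_\ell\cdot x_i)|\le\log d$ for all $\ell$ and $i$. Given such features and inputs, each unclipped value $\chi(w_\ell)$ is centered Gaussian with standard deviation at most $\tau/\log d$. So w.h.p. the clipping affects no row, and

$$
\sum_\ell\theta_\ell\chi(w_\ell)\ge\frac{\gamma\sqrt n}{3\log^2d}.
$$

Proposition 6.5, applied with $\eta/2$, now gives $\mathsf{CO}>\sqrt n/d^{1+\eta}$. ∎
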